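# Quantization of the Minimal Event Rate in Practical Output Regulation of Half-Wave Symmetric Output Feedback Systems with a Unimodal Steady-State Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang solved the event-triggered global robust practical output regulation problem for nonlinear systems in output feedback form. This paper determines how few events any solution can use. We keep their assumptions and suppose in addition that the exosystem has period $2H$, the error system is half-wave symmetric, and the steady-state input has exactly two critical points per period, both nondegenerate. Then, for any relative degree and every sufficiently small accuracy $\epsilon$ outside a set of finite logarithmic measure, the minimal worst-case long-run event rate is exactly an integer multiple of the Nyquist rate $1/H$. For plants without inverse dynamics, only a sequence of thresholds is excluded. The proof has three steps. First, we construct a periodic solution with $m$ updates per half-period whose error equioscillates. Second, we show that improving on this error, beyond a small margin due to the inverse dynamics, requires $m+1$ updates per half-period on average. Third, we attain the bound by output feedback. The result covers the hyper-chaotic Lorenz system, and for chains of integrators it needs no smallness condition.

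## I. Introduction

Output regulation asks an uncertain plant to follow references and reject disturbances produced by an exosystem. The internal model principle settles the linear case [3], and a general framework for the global nonlinear case is given in [4]. When the input is held constant between updates, a nonconstant steady-state input cannot be reproduced. One then prescribes an accuracy $\epsilon$ and tries to reach it with few updates, for instance by event-triggered control [5].

Liu and Huang solved this problem globally and robustly, first for relative degree one [2] and then for output feedback systems of any relative degree [1]. They excluded Zeno behavior and observed that better accuracy costs more events. They did not determine how many events are necessary.

Later work includes optimization-based regulators [6], event-triggered funnel controllers [7], and error estimates for digital regulators [8]. These results give guarantees for particular designs. Optimality results are available in other settings. Reference [9] bounds from below the error of a uniformly sampled double integrator under an adversarial disturbance. Reference [10] finds optimal periodic schedules for discrete-time linear $h_2$ and $h_\infty$ control. To our knowledge, the exact minimal rate for the problem of [1] has not been determined.

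We determine it for a class that contains the Lorenz example of [1] and the linear plants in output feedback form whose steady-state input is a sinusoid. The class is defined by the assumptions of [1], a half-wave symmetry, and a unimodal steady-state input of period $2H$. We construct thresholds $\epsilon_m\to0$ such that, for small $\epsilon$ away from the thresholds, the minimal rate is
$$R(\epsilon)=\frac1H\min\{m:\epsilon_m<\epsilon\}.$$
The trade-off is therefore a staircase. For a plant without inverse dynamics and large $m$, an average of $2m+1.99$ events per period buys no more accuracy than $2m$. The lower bound holds for all piecewise constant inputs, including aperiodic and noncausal ones.

The closest earlier mathematics concerns splines with free knots. The order $\epsilon_m\asymp m^{-r-1}$, where $r$ is the relative degree, is the classical order of spline approximation; see [11] for sharp $L^2$ asymptotics. Such asymptotics do not detect the staircase. Proving optimality by equioscillation and zero counting is the method used for monosplines of least deviation [12], [13], and for targets whose $(r+1)$th derivative has one sign [14]. For a single integrator, our problem is a minimum-link path problem, where inflection edges are known to split the count [15].

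Three difficulties remain. First, the derivative of a periodic input changes sign. This creates one extra oscillation per half-period, which causes the quantization. Second, the error of a nonlinear plant is not a spline error, and inverse dynamics give it memory. Third, the optimal pattern depends on unknown parameters and must be reached from every initial state.

Section II states the problem and Section III proves the main result. Section IV gives two examples and Section V concludes. The appendix contains the feedback construction and a technical lemma.

**Notation.** The supremum norm is $\|\cdot\|_\infty$. A *step function* is right-continuous and piecewise constant, with finitely many jumps on each bounded interval. The positive constants $c,C$ may change from line to line and do not depend on $m$ or on the uncertainty $\mu$.

## II. Problem Formulation and Preliminaries

As in [1], the plant and the exosystem are
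$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x_i&=x_{i+1}+g_i(z,y,v,w),\quad i=1,\dots,r-1,\\
\dot x_r&=b(w)u+g_r(z,y,v,w),\\
\dot v&=Sv,\qquad y=x_1,\qquad e=y-q(v,w).
\end{aligned}\tag{1}
$$
Here $z\in\mathbb R^{n_z}$, and $n_z=0$ is allowed. All functions are smooth, $b(w)>0$, and $f,g_i,q$ vanish when $(z,y,v)=0$. The unknown pair $\mu=(v(0),w)$ lies in a known nonempty compact set $\mathbb K$.

A controller is *admissible* if it holds $u$ constant between triggering times $0=t_0<t_1<\cdots$ that have no finite accumulation point. The value $u(t_k)$ is computed from the data $(t_j,e(t_j))$, $j\le k$. The time $t_{k+1}$ is determined causally from these data, a clock, and $e(t)$. The designer initializes the controller. Let $N(t)$ be the number of triggering times in $[0,t]$.

**Problem 2.1.** Given $\epsilon>0$, find an admissible controller such that, for all $\mu\in\mathbb K$ and all $z(0),x(0)$, the closed-loop solution exists and is bounded on $[0,\infty)$, and $\limsup_{t\to\infty}|e(t)|\le\epsilon$.

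The *minimal event rate* is
$$R(\epsilon)=\inf\ \sup_{\mu,z(0),x(0)}\ \limsup_{t\to\infty}\frac{N(t)}t,$$
where the infimum is over the solutions of Problem 2.1.

The next three assumptions are those of [1].

**Assumption 2.1.** The eigenvalues of $S$ are semisimple and lie on the imaginary axis.

**Assumption 2.2.** The regulator equations of (1) have a smooth global solution $\mathbf z(v,w),\mathbf x(v,w),\mathbf u(v,w)$ with $\mathbf z(0,w)=0$, and $\mathbf u$ is a polynomial in $v$.

Thus $(\mathbf z,\mathbf x)$ is a trajectory with $e=0$ under the steady-state input $u^*(t)=\mathbf u(v(t),w)$. Put $\bar z=z-\mathbf z$, $\bar x=x-\mathbf x$ and $X=(\bar z,\bar x)$. Then $\bar x_1=e$ and
$$\dot{\bar z}=F(\bar z,e,t),\qquad \dot{\bar x}_i=\bar x_{i+1}+G_i(\bar z,e,t),\quad i=1,\dots,r,\tag{2}$$
where $\bar x_{r+1}:=b(u-u^*)$. The functions $F,G_i$ are the deviations of $f,g_i$ from their steady-state values. They depend on $t$ and $\mu$ through $(v(t),w)$, and they vanish at $(\bar z,e)=0$.

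**Assumption 2.3.** For each compact set of pairs $(v,w)$ there is a positive definite, radially unbounded $C^1$ function $V_0(\bar z)$ with
$$\nabla V_0\cdot F\le-\alpha_0(\|\bar z\|)+\gamma_0(e).$$
Here $\gamma_0$ is smooth and positive definite, $\alpha_0\in\mathcal K_\infty$, and $\limsup_{s\to0^+}s^2/\alpha_0(s)<\infty$.

We use the result of Liu and Huang in the following form.

**Proposition 2.1** ([1, Lemma 3.1 and Theorem 3.1]; [2] for $r=1$). Under Assumptions 2.1–2.3, for each $\delta>0$ there is an admissible controller $\mathcal C_\delta$ with the following property. For each bounded set of initial values of $X$, the solutions exist for all later times, are uniformly bounded, and satisfy $\|X\|\le\delta$ after a common elapsed time. The bounds are uniform in $\mu\in\mathbb K$ and in the starting time.

**Remark 2.1.** The uniformity is read off from the Lyapunov function of [1]. It has class $\mathcal K_\infty$ bounds and satisfies $\dot U_r\le-\|X_r\|^2$ outside an arbitrarily small ball, where $X_r$ is the closed-loop state used there. Our $X$ is a continuous function of $(X_r,w)$ that vanishes at $X_r=0$.

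## III. Main Result

We need one assumption beyond those of [1].

**Assumption 3.1.** There are $H>0$ with $\exp(2HS)=I$ and a diagonal matrix $Q$ with entries $\pm1$ such that, for every $\mu\in\mathbb K$:

1. $u^*(t)+u^*(t+H)$ is constant, and
$$F(Q\bar z,-e,t+H)=QF(\bar z,e,t),\qquad G_i(Q\bar z,-e,t+H)=-G_i(\bar z,e,t);$$
2. $\dot u^*$ has exactly two zeros in $[0,2H)$, and both are simple.

**Remark 3.1.** For a linear plant driven by a biased sinusoid, Assumption 3.1 holds with $Q=-I$ whenever $u^*$ is nonconstant. Part 2 excludes $v(0)=0$ from $\mathbb K$.

In the lemmas and proofs we rescale time, the $x_i$ and $b$ so that $H=\pi$. A function $\psi$ is *antiperiodic* if $\psi(t+\pi)=-\psi(t)$. Let $u_0$ be the mean of $u^*$, and put
$$\sigma=b(u-u_0),\qquad \varphi=b(u^*-u_0).$$
Then $\bar x_{r+1}=\sigma-\varphi$, and $\varphi$ is antiperiodic. When $\mu$ is fixed, we may shift time so that $\varphi$ takes its maximum $U$ at $0$. By Assumption 3.1 and compactness,
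$$\dot\varphi(t)\le-c\sin t,\qquad 0\le t\le\pi.\tag{3}$$

The first lemma is a Rolle theorem that tolerates lower-order terms and forcing. It is related to the zero counting used for cyclic feedback systems [17].

**Lemma 3.1.** Let $\zeta_1,\dots,\zeta_n$ be piecewise $C^1$ on $[s_1,s_K]$, with $\zeta_1,\dots,\zeta_{n-1}$ continuous and $\zeta_n$ right-continuous. Put $\zeta_{n+1}=0$. Suppose that $D\ge0$ and that, outside a finite set,
$$|\zeta_i'-\zeta_{i+1}|\le|\zeta_1|+D,\qquad i=1,\dots,n.\tag{4}$$
Let $s_1<\dots<s_K$ have gaps at most $1/(7n)$. If the values $\zeta_1(s_j)$ alternate in sign and exceed $D$ in modulus, then $\zeta_n$ has at least $K-n$ jumps.

*Proof.* Put $M_0=D$ and $M_i=\max\{M_{i-1},|\zeta_i|\}$. Suppose that $0<s'-s\le1/7$, that $\zeta_i$ is continuous on $[s,s']$, and that
$$\zeta_i(s)<0,\qquad \zeta_i(s')>M_{i-1}(s').$$
We claim that $\zeta_{i+1}>M_i$ somewhere in $(s,s')$.

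Assume not. Let $s''$ be the last zero of $\zeta_i$ before $s'$, and let $\bar M>0$ be the maximum of $M_i$ on $[s'',s']$. On this interval (4) gives $\zeta_i'\le3\bar M$, and $|\zeta_k'|\le3\bar M$ for $k<i$. Hence $0\le\zeta_i\le3\bar M/7$, so the value $\bar M$ is attained by $M_{i-1}$. It follows that $M_{i-1}(s')\ge4\bar M/7>\zeta_i(s')$, a contradiction. The claim also holds with all signs reversed.

By induction, for each $i\le n$ there are $K-i+1$ increasing points at which $\zeta_i$ alternates in sign and $|\zeta_i|>M_{i-1}$, the $j$th of them lying in $[s_j,s_{j+i-1}]$. Indeed, consecutive points at level $i$ are at most $i/(7n)$ apart, so the claim supplies a point of level $i+1$ between them.

For $i=n$ the conclusion of the claim is impossible, because $\zeta_{n+1}=0$. Hence $\zeta_n$ jumps in $(s,s']$ for each of the $K-n$ consecutive pairs $s<s'$ of level $n$. $\square$

We next construct the extremal solutions. The constants $\bar\epsilon,L_0$ and the steady-state response $Z[e]$ of the $\bar z$-subsystem come from Lemma A.1 in the appendix.

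**Lemma 3.2.** Under Assumptions 2.1–2.3 and 3.1, there is $m_0$ such that, for $m\ge m_0$ and $\mu\in\mathbb K$, system (2) has a $2\pi$-periodic solution $X_m$ with input $\sigma_m$ and error $e_m$ as follows. Write $\epsilon_m(\mu)=\|e_m\|_\infty$.

1. $\sigma_m$ is an antiperiodic step function with exactly $m$ jumps per half-period.
2. $e_m$ takes the values $\pm\epsilon_m(\mu)$ alternately at increasing points $\tau_j$, $j\in\mathbb Z$, with $\tau_{j+2m+1}=\tau_j+\pi$.
3. $cm^{-r-1}\le\epsilon_m(\mu)\le Cm^{-r-1}\le\bar\epsilon$, and $\bar z_m=Z[e_m]$.
4. Consecutive $\tau_j$, and consecutive jumps of $\sigma_m$, are at most $C\epsilon_m(\mu)^{1/(r+2)}$ apart.

*Proof.* We use degree theory to reduce the problem to a Gaussian quadrature formula. Degree arguments for such formulas appear in [16].

**Step 1: The equations.** Call an antiperiodic function *alternating* if it takes nonzero values of alternating sign at points $s_1<\dots<s_{2m+1}<s_1+\pi$. Since $2m+1$ is odd, the signs continue to alternate with $s_{j+2m+1}=s_j+\pi$.

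An antiperiodic, piecewise continuous $\psi$ has the antiperiodic primitive $J\psi(t)=\frac12\int_{t-\pi}^t\psi$. Rolle's argument gives:

(F1) If $J\psi$ is alternating, so is $\psi$.

Consider the simplex
$$\Sigma=\{p\in\mathbb R^{2m}:U\ge p_1\ge p_2\ge\dots\ge p_{2m}\ge p_{2m+1}:=-p_1\}.$$
For $p\in\Sigma$ and $i\le2m+1$, define $\vartheta_i\in[0,\pi]$ by $\varphi(\vartheta_i)=p_i$, and put $\vartheta_{2m+2}=\vartheta_1+\pi$. Let $\sigma_p$ be the antiperiodic step function with
$$\sigma_p=\begin{cases}p_1&\text{on }[0,\vartheta_2),\\ p_{2j+1}&\text{on }[\vartheta_{2j},\vartheta_{2j+2}),\quad 1\le j<m,\\ -p_1&\text{on }[\vartheta_{2m},\pi).\end{cases}$$
Per half-period it has at most $m$ jumps and variation at most $2U$. It depends continuously on $p$ in $L^1$.

On $(\vartheta_i,\vartheta_{i+1})$ we have $(-1)^{i+1}(\sigma_p-\varphi)\ge0$. If $p\in\partial\Sigma$, one of these $2m+1$ intervals is empty. Therefore:

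(F2) If $\sigma_p-\varphi$ is alternating, then $p\in\operatorname{int}\Sigma$.

For $2\le\beta\le\infty$, let $P_\beta\psi$ be the best $L^\beta$ approximation of $\psi$ by trigonometric polynomials of degree at most $2m$. Here $\psi$ is continuous, or piecewise continuous if $\beta=2$. The best approximation is unique. For antiperiodic $\psi$ it therefore belongs to
$$\mathbb T=\operatorname{span}\{\cos(2k-1)t,\ \sin(2k-1)t:1\le k\le m\}\cong\mathbb R^{2m}.$$

(F3) If $\psi\ne0$ is antiperiodic and $P_\beta\psi=0$, then $\psi$ is alternating. For $\beta=\infty$, the alternating values can be taken to be $\pm\|\psi\|_\infty$.

To see this, note that $\psi$ has $4m+2$ alternation points in $[0,2\pi)$. For $\beta=\infty$ this is Chebyshev's theorem. For $\beta<\infty$ it is the Sturm–Hurwitz theorem, since $|\psi|^{\beta-2}\psi$ is orthogonal to all trigonometric polynomials of degree at most $2m$. One half of $[0,2\pi)$ contains $2m+1$ consecutive points among these.

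Let $\mathcal X$ be the Banach space of continuous antiperiodic functions. For $e\in\mathcal X$, let $\hat e$ be $e$ clipped to $[-\bar\epsilon,\bar\epsilon]$. Uniqueness in Lemma A.1 and Assumption 3.1 give $Z[\hat e](t+\pi)=QZ[\hat e](t)$, so $G_i(Z[\hat e],\hat e,\cdot)$ is antiperiodic. Define
$$E_p=J^r(\sigma_p-\varphi),\qquad \Gamma(e)=\sum_{i=1}^rJ^iG_i(Z[\hat e],\hat e,\cdot).$$
There is $L>0$, independent of $m$ and $\mu$, with
$$\Big\|\frac d{dt}\Gamma(e)\Big\|_\infty\le L\min\{\|e\|_\infty,\bar\epsilon\}.\tag{5}$$
The map $\Gamma$ is continuous, and by (5) its range is relatively compact. For $0\le\theta\le1$, consider the equations
$$P_\infty e=0,\qquad e=E_p+\theta\,\Gamma(e),\qquad (p,e)\in\Sigma\times\mathcal X.\tag{6}$$

**Step 2: Size of a solution.** Let $(p,e)$ solve (6), and put $\varepsilon=\|e\|_\infty$. We have $\varepsilon>0$, since $e=0$ would give $\sigma_p=\varphi$. Fact (F3) provides points $\tau_j$ as in part 2.

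Modulo $\pi$, the $2m+1$ windows $[\tau_j,\tau_{j+r+1})$ cover each point $r+1$ times. Hence, for one window, both its length $\ell$ and the variation $V$ of $\sigma_p-\varphi$ on it are at most $C/m$. On the closed window, (5) shows that $e$ is within $V\ell^r+L\varepsilon\ell$ of a polynomial of degree at most $r$. This distance is at least $\varepsilon$, because $e$ takes the values $\pm\varepsilon$ alternately at $r+2$ points. For large $m$ we obtain $\varepsilon\le Cm^{-r-1}\le\bar\epsilon$.

By (5) we also have $\|E_p\|_\infty\le C\varepsilon$. Suppose that $\sigma_p$ is constant and $|\dot\varphi|\ge a>0$ on an open interval of length $\ell$. There $E_p^{(r+1)}=-\dot\varphi$, and an $(r+1)$th finite difference gives
$$a\ell^{r+1}\le C\varepsilon.\tag{7}$$
The interval $(\pi/3,2\pi/3)$ contains a jump-free interval of length at least $\pi/(3m+3)$. So (3) and (7) give $\varepsilon\ge cm^{-r-1}$.

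More generally, an interval of length $\ell\le\pi$ contains a subinterval of length $\ell/6$ whose distance from $\pi\mathbb Z$ is at least $\ell/6$. By (3) and (7), every jump-free interval of length $\ell\le\pi$ thus satisfies
$$\ell\le C\varepsilon^{1/(r+2)}.\tag{8}$$

**Step 3: Gaps between alternation points.** Call a gap $(\tau_j,\tau_{j+1})$ *short* if its length is less than $2/L$. By (5), the increments of $E_p$ and $e$ over a short gap have the same sign. At most $\pi L/2$ gaps per half-period are not short.

Fix a gap $(\tau_j,\tau_{j+1})$, and suppose that it contains $k$ jumps. The interval $I=(\tau_{j+1},\tau_j+\pi)$ consists of $2m$ gaps. Deleting a term of a sequence removes at most two sign changes, so $\dot E_p$ has at least $2m-1-\pi L$ sign changes on $I$. By Rolle's theorem, $\sigma_p-\varphi$ has at least $2m-r-\pi L$.

On the other hand, $I$ contains at most $m-k$ jumps and at most one multiple of $\pi$. It splits into at most $m-k+2$ intervals on which $\sigma_p-\varphi$ is monotone. This allows at most $2(m-k)+3$ sign changes, and hence $2k\le r+3+\pi L$.

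Applying (8) to the $k+1$ pieces of the gap gives $\tau_{j+1}-\tau_j\le C\varepsilon^{1/(r+2)}$. For large $m$ all gaps are therefore short, and $\dot E_p$ is alternating. By (F1) and (F2), every solution of (6) has $p\in\operatorname{int}\Sigma$.

**Step 4: The degree.** Let $\mathcal B\subset\mathcal X$ be an open ball about $0$ of radius greater than $\sup_p\|E_p\|_\infty+\sup_e\|\Gamma(e)\|_\infty$. After identifying $\mathbb T$ with $\mathbb R^{2m}$, the map
$$(p,e)\mapsto\big(P_\infty e,\ e-E_p-\theta\,\Gamma(e)\big)$$
is a compact perturbation of the identity. It has no zero on the boundary of $\operatorname{int}\Sigma\times\mathcal B$, so its Leray–Schauder degree does not depend on $\theta$.

At $\theta=0$, deform the argument of $P_\infty$ linearly from $e$ to $E_p$. Then deform the second component linearly to $e$. No boundary zero appears, so the degree equals the Brouwer degree of $p\mapsto P_\infty E_p$ on $\operatorname{int}\Sigma$.

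Next let $1/\beta$ increase from $0$ to $1/2$. The map $(p,1/\beta)\mapsto P_\beta E_p$ is continuous, because the minimizers are bounded and unique and the norms vary continuously. By (F1)–(F3) it has no zero with $p\in\partial\Sigma$. At the end, $P_2E_p=J^rP_2(\sigma_p-\varphi)$, and $J$ is invertible on $\mathbb T$.

Finally deform $\varphi$ linearly to $U\cos t$, recomputing the $\vartheta_i$ along the way. Facts (F2) and (F3) again exclude boundary zeros. It now suffices to show that, for $\varphi=U\cos t$, the map $p\mapsto P_2(\sigma_p-\varphi)$ has exactly one zero and that this zero is nondegenerate.

The nodes $\vartheta_{2j}\in(0,\pi)$ and the weights $d_j=p_{2j-1}-p_{2j+1}>0$ are smooth coordinates on $\operatorname{int}\Sigma$. Integration by parts shows that $p$ is a zero exactly when
$$\sum_{j=1}^md_jh(\vartheta_{2j})=U\int_0^\pi h(t)\sin t\,dt\qquad\text{for all }h\in\mathbb T.\tag{9}$$
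A nonzero $h\in\mathbb T$ has at most $2m-1$ zeros in $[0,\pi)$, counted with multiplicity. Indeed, $\exp(i(2m-1)t)h(t)$ is a polynomial of degree at most $2m-1$ in $\exp(2it)$. Thus Hermite interpolation with $2m$ conditions in $[0,\pi)$ is always solvable in $\mathbb T$. Interpolating at the union of two node sets shows that (9) has at most one solution. Interpolating values and derivatives at the $m$ nodes shows that its Jacobian is nonsingular.

For existence, put $\eta=\pi/(2m+2)$ and
$$p_{2j}=U\cos(2j\eta),\qquad p_{2j+1}=U\frac{\eta}{\sin\eta}\cos((2j+1)\eta).\tag{10}$$
This point is interior because, for $0\le j\le m$,
$$\cos(2j\eta)>\frac\eta{\sin\eta}\cos((2j+1)\eta)>\cos((2j+2)\eta).$$
When $(2j+1)\eta\le\pi/2$, these inequalities follow from $\eta\cot\eta<1<\eta/\sin\eta$. The other cases follow by the symmetry $j\mapsto m-j$.

For (10) we have $\vartheta_{2j}=2j\eta$ and $d_j=2\eta U\sin\vartheta_{2j}$. Equation (9) is then the rectangle rule with $m+1$ nodes for $h(t)\sin t$. The rule is exact, since this function has only the frequencies $0,2,\dots,2m$.

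The degree is therefore $\pm1$, and (6) has a solution at $\theta=1$. By Step 2 the clipping is inactive. Put $\sigma_m=\sigma_p$, $\bar z_m=Z[e]$ and
$$\bar x_{m,k}=J^{r-k+1}(\sigma_p-\varphi)+\sum_{i=k}^rJ^{i-k+1}G_i(Z[e],e,\cdot).$$
This solves (2), and Steps 2 and 3 give parts 1–4. $\square$

We fix one such solution for each $m$ and $\mu$. It yields a lower bound for all other inputs.

**Lemma 3.3.** Under the same assumptions, put $\gamma_m=0$ if $n_z=0$, and otherwise put $\gamma_m=Cm^{-r-1/(r+2)}$ with $C$ sufficiently large. The following holds for all large $m$ and all $\mu\in\mathbb K$. If a solution of (1) on $[0,\infty)$ has a step input $u$ and
$$\limsup_{t\to\infty}|e(t)|<(1-\gamma_m)\,\epsilon_m(\mu),$$
then $u$ has at least $(m+1)t/\pi-O(1)$ jumps in $[0,t]$.

*Proof.* Write $\varepsilon=\epsilon_m(\mu)$, and let $\Delta$ denote the solution of Lemma 3.2 minus the given one. By Lemma A.1, both $\bar z$-components are at most $2L_0\varepsilon$ in norm for large $t$. We consider only such $t$.

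Put $A(t)=\partial_{\bar z}F(0,0,t)$ and $B_i(t)=\partial_{\bar z}G_i(0,0,t)$. The mean value theorem gives
$$\|\Delta F-A\Delta\bar z\|+|\Delta G_i-B_i\Delta\bar z|\le C\big(|\Delta e|+\varepsilon\|\Delta\bar z\|\big).$$
Define smooth periodic row vectors by $k_1=0$ and $k_{i+1}=\dot k_i+k_iA+B_i$, and set
$$\xi_i=\Delta\bar x_i+k_i\Delta\bar z,\qquad i=1,\dots,r+1.$$
Then $\xi_1=\Delta e$, and $\xi_{r+1}$ has the same jumps as $\sigma_m-\sigma$. Between jumps,
$$
\begin{aligned}
|\dot\xi_i-\xi_{i+1}|&\le C\big(|\xi_1|+\varepsilon\|\Delta\bar z\|\big),\qquad i\le r,\\
|\dot\xi_{r+1}|&\le C\big(|\xi_1|+\|\Delta\bar z\|\big).
\end{aligned}\tag{11}
$$

Let $\lambda=7(r+1)\max_j(\tau_{j+1}-\tau_j)$, so that $\lambda\le C\varepsilon^{1/(r+2)}$. Put $\zeta_i(s)=\lambda^{i-1}\xi_i(\lambda s)$. This multiplies the $i$th bound in (11) by $\lambda^i$. For large $m$, (4) therefore holds with $n=r+1$. If $n_z=0$ we may take $D=0$, and otherwise
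$$D=C(\lambda\varepsilon+\lambda^{r+1})\varepsilon\le C\varepsilon^{(r+1)/(r+2)}\varepsilon\le\gamma_m\varepsilon.$$
The last step uses $\varepsilon\le Cm^{-r-1}$ and $(r+1)^2/(r+2)=r+1/(r+2)$.

For large $j$, the values $\Delta e(\tau_j)$ alternate in sign and exceed $\gamma_m\varepsilon$ in modulus. By Lemma 3.1, $\sigma_m-\sigma$ has at least $(2m+1)t/\pi-O(1)$ jumps in $[0,t]$. The function $\sigma_m$ accounts for at most $mt/\pi+O(1)$ of them. The rest are jumps of $u$. $\square$

The accuracy of the extremal solutions can be approached without knowing $\mu$. The proof is in Appendix A.

**Proposition 3.1.** Under the same assumptions, for all large $m$ and every $\epsilon>\sup_{\mu\in\mathbb K}\epsilon_m(\mu)$, Problem 2.1 has a solution whose triggering times are eventually $2H$-periodic, with $2m$ events per period, along every trajectory.

Lemma 3.3 and Proposition 3.1 give the main theorem.

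**Theorem 3.1.** Let Assumptions 2.1–2.3 and 3.1 hold. There are an integer $m_0$ and numbers $\epsilon_m,\gamma_m$ for $m\ge m_0$, with
$$cm^{-r-1}\le\epsilon_m\le Cm^{-r-1},\qquad 0\le\gamma_m\le Cm^{-r-1/(r+2)}\le\tfrac12,$$
and with $\gamma_m=0$ if $n_z=0$, such that:

1. If $\epsilon>\epsilon_m$, some solution of Problem 2.1 has $N(t)=mt/H+O(1)$ along every trajectory.
2. If $\epsilon<(1-\gamma_m)\epsilon_m$, there is $\mu\in\mathbb K$ for which every step input achieving $\limsup|e|\le\epsilon$, from any initial state, has at least $(m+1)t/H-O(1)$ jumps in $[0,t]$.
3. The set $\mathcal E=\bigcup_{m\ge m_0}[(1-\gamma_m)\epsilon_m,\epsilon_m]$ satisfies $\int_{\mathcal E}d\epsilon/\epsilon<\infty$. For $0<\epsilon<\epsilon_{m_0}$ with $\epsilon\notin\mathcal E$,
$$R(\epsilon)=\frac1H\min\{m\ge m_0:\epsilon_m<\epsilon\},\tag{12}$$
and this rate is attained.

*Proof.* Put $\epsilon_m=\sup_\mu\epsilon_m(\mu)$ and take $m_0$ large. Part 1 is Proposition 3.1. For part 2, choose $\mu$ with $\epsilon<(1-\gamma_m)\epsilon_m(\mu)$ and apply Lemma 3.3.

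The integral in part 3 is at most $-\sum_m\log(1-\gamma_m)$. This is finite because $r+1/(r+2)>1$. Let $m$ be the minimum in (12). Then $m>m_0$ and $\epsilon\le\epsilon_{m-1}$. Since $\epsilon\notin\mathcal E$, we have $\epsilon<(1-\gamma_{m-1})\epsilon_{m-1}$. Part 2 gives $R(\epsilon)\ge m/H$, and part 1 attains this value. $\square$

**Remark 3.2.** Part 2 makes no assumption on how the input is generated. Outside $\mathcal E$, the worst-case rate (12) cannot be improved by state feedback, knowledge of $\mu$, preview, or any other triggering rule. Taking $\mathbb K$ to be a single point gives the result for one known plant.

**Remark 3.3.** The controller in part 1 has the same access to the plant as that of [1]. It also uses a clock and switching logic, and its own initial state is prescribed. Its construction relies on compactness, and it does not minimize the number of transient events.

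## IV. Two Examples

### A. The hyper-chaotic Lorenz system

The example of [1] is
$$
\begin{aligned}
\dot z_1&=a_1z_1+a_2x_1,&\dot x_1&=x_2+a_4z_1+a_5x_1-z_1z_2,\\
\dot z_2&=a_3z_2+z_1x_1,&\dot x_2&=bu+a_6z_1.
\end{aligned}
$$
Each entry of $(a_1,\dots,a_6,b)$ is within $1$ of the corresponding entry of $(-8,1,-6,2,-1,-2,1)$. The reference $y_0$ is a sinusoid of angular frequency $1$, amplitude $a$ and unknown phase. We allow all these parameters subject to $b\ge b_{\min}>0$ and $0<a_{\min}\le a\le1$. Assumptions 2.1–2.3 are verified in [1].

The equations are invariant when every variable except $z_2$ changes sign. Also, $\mathbf z_1$ is linear and $\mathbf z_2$ is quadratic in $v$. This gives part 1 of Assumption 3.1 with $H=\pi$ and $Q=\operatorname{diag}(-1,1)$.

For part 2, write
$$bu^*=\big(\ddot y_0-a_5\dot y_0-a_4\dot{\mathbf z}_1-a_6\mathbf z_1\big)+\frac d{dt}(\mathbf z_1\mathbf z_2).$$
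The complex gain from $y_0$ to the bracket has real part
$$-1+a_2\frac{a_1a_6-a_4}{a_1^2+1}\le-1+\frac{40}{50}=-0.2.$$
The amplitude $Z_1$ of $\mathbf z_1$ satisfies $Z_1^2\le0.08a^2$. The mean and the second harmonic of $\mathbf z_2$ are each at most $Z_1a/10$ in size. So the first and third harmonics of $\frac d{dt}(\mathbf z_1\mathbf z_2)$ each have amplitude at most $0.15Z_1^2a\le0.012a$.

Thus $bu^*$ consists of a first harmonic of amplitude $\alpha_1\ge0.188a$ and a third harmonic of amplitude $\alpha_3\le0.012a$. A multiple zero of $\dot u^*$ would force $\alpha_1\le9\alpha_3$, which is false. It remains false as $\alpha_3$ is decreased to zero, so $\dot u^*$ has exactly two zeros per period, both simple.

Theorem 3.1 applies with $r=2$. For small $\epsilon\notin\mathcal E$, the minimal average number of events per period is an even integer. The excluded intervals have relative width $O(m^{-9/4})$.

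### B. A chain of integrators

Let $y^{(r)}=u$, and let the reference be a sinusoid of amplitude $a$, angular frequency $\omega$ and unknown phase. Here $\Gamma=0$, and $m$ need not be large:

- In Lemma 3.2 we have $e=E_p$, so (F1)–(F3) exclude boundary solutions for every $m\ge1$.
- In Lemma 3.3 we have $\zeta_i'=\zeta_{i+1}$ for every $\lambda$. That proof also covers $m=0$, with zero input, zero output and $\epsilon_0=a$.
- Proposition 3.1 holds for every $m\ge1$, as noted in its proof.

Hence $R(\epsilon)=(\omega/\pi)\min\{m\ge1:\epsilon_m<\epsilon\}$ for every $0<\epsilon<a$ that is not a threshold.

The thresholds can be located explicitly. In normalized time, Poisson summation shows that the input (10) satisfies
$$\sigma_p-\varphi=a\sum_{k\ne0}\frac{\cos n_kt}{n_k},\qquad n_k=1+2k(m+1).$$
Its error $E_p$ is a sum of sinusoids of amplitudes $a|n_k|^{-r-1}$, with lowest frequency $2m+1$. Put $S_m=\sum_{k\ne0,-1}|n_k|^{-r-1}$. Then
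$$\big|\epsilon_m/a-(2m+1)^{-r-1}\big|\le S_m.\tag{13}$$
For the upper bound, this input has only $m$ jumps per half-period, so $\epsilon_m\le\|E_p\|_\infty$. If the lower bound failed, $E_p-e_m$ would alternate at the extrema of the lowest harmonic. Lemma 3.1 would then give $\sigma_p-\sigma_m$ at least $2m+1$ jumps per half-period, which is impossible.

For the double integrator, (13) gives $\epsilon_1>0.022a$ and $\epsilon_2<0.013a$. Every accuracy between $1.3\%$ and $2.2\%$ of the amplitude therefore costs exactly four events per period.

For high relative degree, fix $\Lambda>1$ that is not an odd integer. Since $(2m+1)^{r+1}S_m\to0$ as $r\to\infty$, we obtain for all large $r$
$$R\big(a\Lambda^{-r-1}\big)=\frac\omega\pi\Big\lceil\frac{\Lambda-1}2\Big\rceil.$$

## V. Conclusion

We have determined how far the long-run event rate in [1] can be reduced for half-wave symmetric systems with a unimodal periodic steady-state input. For small accuracies outside a set of finite logarithmic measure, the minimum is an integer multiple of the Nyquist rate. It is attained globally and robustly by output feedback whose events become periodic.

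Two questions remain open. We do not know whether the excluded intervals are needed in the presence of inverse dynamics. We also do not know how much of the quantization survives without the symmetry or the unimodality in Assumption 3.1.

## Appendix

### A. Proof of Proposition 3.1

We use the original time origin for all $\mu$. We first design a control routine for each $\mu$, and then switch among finitely many routines in the manner of [18].

**Step 1: Local stabilization.** Fix $\mu$, and let $t_*$ be the first nonnegative jump time of $\sigma_m$. Linearize (2) along $X_m$ and sample its state at $t_*+2\pi k$. Take as inputs the corrections to the $2m$ held values in a period, and as outputs the deviations of $e$ from $e_m$ at the $2m$ jump times. We claim that this time-invariant discrete-time system is detectable and stabilizable for all large $m$, uniformly in $\mu$.

Otherwise, take a failing sequence with $m\to\infty$ and $\mu$ convergent. By Lemma 3.2, the hold intervals shrink to zero. The linearizations depend only on $(\bar z_m,e_m,t,\mu)$, so they converge uniformly to the linearization at $X=0$.

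If detectability fails, the Hautus test gives normalized unforced solutions with $\chi(t+2\pi)=\rho\chi(t)$ and $|\rho|\ge1$, whose $e$-components vanish at all jump times. A subsequence converges to a nonzero solution of the same kind with $e\equiv0$. Its $\bar z$-component solves $\dot{\bar z}=A(t)\bar z$, so it vanishes by Lemma A.1. The components $\bar x_2,\dots,\bar x_r$ then vanish successively, a contradiction.

If stabilizability fails, there are normalized adjoint solutions with $\psi(t)=\rho\psi(t+2\pi)$ and $|\rho|\ge1$, whose components $\psi_r$ have zero integral on every hold interval. In the limit, $\psi_r\equiv0$. The equations $\dot\psi_{i+1}=-\psi_i$ give $\psi_1=\dots=\psi_r=0$. The remaining component solves $\dot\psi_z=-A(t)^T\psi_z$, and it vanishes by Lemma A.1. This contradiction proves the claim.

For a chain of integrators the claim holds for every $m\ge1$. There $\rho=1$, and the relevant components $e$ and $\psi_r$ are nonzero constants.

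Choose a stabilizing linear observer-based controller with state $\nu$, updated once per period. Add its corrections to the nominal input $u_0+\sigma_m/b$. The nonlinear closed-loop period map has the fixed point $(X_m(t_*),0)$, with a Schur stable Jacobian.

In an adapted norm, a sufficiently small closed ball $\mathcal D$ about this point is mapped into its own interior. Shrink it so that $\|\nu\|<1$ on $\mathcal D$ and $|e|<\epsilon$ throughout each period starting in $\mathcal D$. By continuity, these properties persist when the same controller acts on any $\mu'$ near $\mu$.

**Step 2: Entering $\mathcal D$.** Choose a smooth $\kappa:\mathbb R\to[0,1]$ that equals $0$ for $t\le1$ and $1$ for $t\ge2$. For the nominal $\mu$, prescribe $e=\kappa e_m$ and $\bar z=Z[e]$, and define $\bar x_{i+1}=\dot{\bar x}_i-G_i$ successively. The function $e_m$ is $C^{r-1}$ with a piecewise continuous $r$th derivative. So this is a solution of (2) with $X(0)=0$ and a piecewise continuous input.

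Each $\bar x_i$ is a smooth function of $(\bar z,e,\dots,e^{(i-1)},t)$, periodic in $t$. Lemma A.1 gives $\bar z-\bar z_m\to0$, and hence $X-X_m\to0$. Thus $(X(t_*+2\pi k),0)\in\operatorname{int}\mathcal D$ for some $k$.

Approximate the input on $[0,t_*+2\pi k]$ in $L^1$ by a step function. The *routine for $\mu$* applies this step function and then starts the controller of Step 1 from $\nu=0$. For a close enough approximation, continuous dependence gives $\delta_\mu>0$ and a neighborhood of $\mu$ with the following property. For every parameter in this neighborhood, the routine keeps $|e|<\epsilon$ and $\|\nu\|<1$ forever, provided it starts at a multiple of $2\pi$ with $\|X\|\le\delta_\mu$.

Finitely many of these neighborhoods cover $\mathbb K$. Keep the corresponding routines, and let $\delta$ be the least of their $\delta_\mu$.

**Step 3: Switching.** In stage $n=1,2,\dots$, run $\mathcal C_\delta$ from Proposition 2.1 for a time $T_n\ge1$, and continue until the next multiple of $2\pi$. Then start the next routine in cyclic order. End the stage as soon as $|e|\ge\epsilon$ or $\|\nu\|\ge1$ during the routine.

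Each stage maps bounded sets of states to bounded sets, uniformly in its duration, its starting time and $\mu$. For $\mathcal C_\delta$ this is Proposition 2.1. During a routine, $e$ and $u$ are bounded by fixed constants, and $\bar z$ is bounded by Assumption 2.3. Adding and subtracting an injection of $e$ writes the $\bar x$-equation as a Hurwitz linear system with bounded input, so $\bar x$ is bounded too.

By induction there is a bound, independent of $T_1,T_2,\dots$, on the state at the start of stage $n$ over all solutions with $\|X(0)\|\le n$. Choose $T_n$ so that $\mathcal C_\delta$, started within this bound, keeps $\|X\|\le\delta$ after time $T_n$.

Now consider any solution. In every stage $n\ge\|X(0)\|$, the routine starts with $\|X\|\le\delta$. A routine whose neighborhood contains the true $\mu$ is then never stopped, so some stage is the last. In that stage the state is bounded, $|e|<\epsilon$ once the routine has started, and eventually there are exactly $2m$ events per period at fixed phases. Only finitely many events occur before then. In particular, the inter-event times of each solution have a positive lower bound. $\square$

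### B. One Technical Lemma

**Lemma A.1.** Under Assumptions 2.1–2.3 and 3.1, there are $\bar\epsilon,L_0>0$ such that, for all $\mu\in\mathbb K$:

1. All Floquet multipliers of $A(t)=\partial_{\bar z}F(0,0,t)$ have modulus less than one.
2. For continuous $e$ on $\mathbb R$ with $\|e\|_\infty\le\bar\epsilon$, the equation $\dot{\bar z}=F(\bar z,e,t)$ has a unique solution $Z[e]$ on $\mathbb R$ bounded by $L_0\bar\epsilon$. The map $Z$ is continuous and causal, and $\|Z[e]\|_\infty\le L_0\|e\|_\infty$. If two such inputs agree for large $t$, the difference of their responses tends to zero.
3. Every solution with $\limsup|e|\le\bar\epsilon$ satisfies $\limsup\|\bar z\|\le L_0\limsup|e|$.

*Proof.* Take $e=0$ and a small initial value $\bar z_0$. By Assumption 2.3, $\bar z$ stays small, tends to zero, and satisfies
$$\int_0^\infty\|\bar z\|^2dt\le CV_0(\bar z_0)=o(\|\bar z_0\|).$$
The last equality holds because the $C^1$ function $V_0$ has its minimum at $0$.

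A multiplier of modulus at least one would give a nonzero solution of $\dot\psi=-A^T\psi$ that is bounded on $[0,\infty)$. Then $\frac d{dt}\psi^T\bar z=O(\|\bar z\|^2)$. Integration gives $\psi(0)^T\bar z_0=o(\|\bar z_0\|)$, so $\psi(0)=0$, a contradiction. This proves part 1.

By periodicity and compactness, the transition matrix $\Phi$ of $A$ decays exponentially, uniformly in $\mu$. Near $(\bar z,e)=0$, the remainder $F-A\bar z$ has an arbitrarily small Lipschitz constant in $\bar z$, is Lipschitz in $e$, and vanishes at the origin. For suitable $L_0$ and small $\bar\epsilon$, the map
$$\bar z\mapsto\int_{-\infty}^t\Phi(t,s)\big[F(\bar z(s),e(s),s)-A(s)\bar z(s)\big]\,ds$$
is therefore a contraction with factor $1/2$ on the ball of radius $L_0\bar\epsilon$. Its fixed point is $Z[e]$. The same estimate, with the supremum taken over $(-\infty,t]$ or replaced by $\limsup$, gives the remaining assertions of part 2.

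For part 3, decrease $\bar\epsilon$ so that Assumption 2.3 eventually confines $\bar z$ to the neighborhood just used. Variation of constants then gives the bound. $\square$

## References

[1] W. Liu and J. Huang, "Global robust practical output regulation for nonlinear systems in output feedback form by output-based event-triggered control," arXiv:1803.01694, 2018.

[2] W. Liu and J. Huang, "Event-triggered global robust output regulation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[4] J. Huang and Z. Chen, "A general framework for tackling the output regulation problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

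[6] M. S. Sarafraz, A. V. Proskurnikov, M. S. Tavazoei, and P. Mohajerin Esfahani, "Robust output regulation: Optimization-based synthesis and event-triggered implementation," arXiv:2003.12786, 2020.

[7] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[8] L. Wang, L. Marconi, and C. M. Kellett, "Robust implementable regulator design of general linear systems," arXiv:2102.13413, 2021.

[9] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[10] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

[11] D. L. Barrow and P. W. Smith, "Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots," *Quart. Appl. Math.*, vol. 36, pp. 293–304, 1978.

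[12] R. S. Johnson, "On monosplines of least deviation," *Trans. Amer. Math. Soc.*, vol. 96, pp. 458–477, 1960.

[13] I. J. Schoenberg and Z. Ziegler, "On cardinal monosplines of least $L_\infty$-norm on the real axis," *J. Analyse Math.*, vol. 23, 1970.

[14] A. Pinkus, "Bernstein's comparison theorem and a problem of Braess," *Aequationes Math.*, vol. 23, pp. 98–107, 1981.

[15] S. K. Ghosh, "Computing the visibility polygon from a convex set and related problems," *J. Algorithms*, vol. 12, 1991.

[16] D. L. Barrow, "On multiple node Gaussian quadrature formulae," *Math. Comp.*, vol. 32, 1978.

[17] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.

[18] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.
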